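# ON THE DEPENDENCE OF THE UNIFORM CONVERGENCE OF FREQUENCIES ON THE CARDINALITY OF THE CONTINUUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original statement of the Vapnik–Chervonenkis theorem makes one regularity assumption on the class of events: that the maximal deviation of frequency from probability is measurable. We study this statement for Borel probability measures on standard Borel spaces. For classes of dimension at most $d$ it is false if $2^{\aleph_0}\le\aleph_d$, and true if there is a Sierpiński set of cardinality $\aleph_{d+1}$. It is therefore independent of ZFC (if ZFC is consistent), and in the random real models it holds in dimension $d$ exactly when $2^{\aleph_0}>\aleph_d$. In ZFC we prove an alternative: a measurable maximal deviation over a class of dimension $d$ either stays away from zero or is within $2d/l$ of the deviation over a countable subclass, where $l$ is the sample size. The entropy criterion is also independent of ZFC.

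§ 1. **Introduction.** By the theorem of Vapnik and Chervonenkis [1], frequencies converge to probabilities uniformly over any class of events whose growth function is bounded by a polynomial. The only regularity assumed of the class in [1] is that the maximal deviation be a random variable. The proof, however, passes to a double sample and applies Fubini's theorem to a different set, which may fail to be measurable. Durst and Dudley [2] showed that the difficulty is real. Under the continuum hypothesis the interval has a well-ordering with countable initial segments, and over these segments the maximal deviation is identically one. Martin's axiom has the same effect [3].

Later work has either added measurability hypotheses [4, 5] or replaced probability by outer probability [6]. Recently a class of dimension one on which a consistent learning rule fails was constructed in ZFC alone [7]. This leaves the status of the original statement undecided. Can it be refuted without special axioms, or could it be true as written? If it could, does the dimension of the class matter?

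In this note we show that the statement is consistent with ZFC, but only if the continuum exceeds $\aleph_\omega$. In the random real models each further dimension costs exactly one aleph. We also show that whenever the statement holds, the bounds known for countable classes hold with it, up to a term $2d/l$. Finally, we identify the classes for which no additional axiom is needed, and we treat the entropy criterion of [1].

Several ideas come from elsewhere. Friedman, Freiling and Shipman [8] proved the consistency of Fubini theorems without joint measurability, and non-null sets of different cardinalities were used for that purpose. Kuratowski's theorem on free sets entered learning theory in [9], where a different problem is shown to be learnable exactly when the continuum is *below* $\aleph_\omega$. Sets closed under a set mapping were used in [10] to obtain a cofinal family of finite dimension on $\omega_1$, and § 4 follows that idea. The counting argument in Lemma 1 is Matoušek's [11]. Lemma 2 and its first application are modelled on Talagrand's witness of irregularity [6].

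§ 2. **Statement of the problem.** Let $\mu$ be a complete probability measure on $X$, and let $P$ denote the completed product measure on the space $X^l$ of samples of length $l$. We call $X$ *standard* if $\mu$ is the completion of a Borel measure on a standard Borel space. Let $S$ be a nonempty class of measurable sets. Write $\nu^l(A)$ for the frequency of $A$ in the sample, and put

$$\pi^{(l)}=\sup_{A\in S}|\nu^l(A)-\mu(A)|.$$

The index $\Delta^S(x_1,\dots,x_l)$ is the number of sets of positions $\{i:x_i\in A\}$, $A\in S$. Its maximum over samples is the growth function $m^S(l)$. A sample is *shattered* if its index is $2^l$, and the *dimension* of $S$ is the greatest length of a shattered sample. In dimension at most $d$ one has $m^S(r)\le(r+1)^d$. Thus polynomial growth is the same as finite dimension.

For $d\ge1$ consider the following statement.

$\mathbf U_d$. *If $X$ is standard, $S$ has dimension at most $d$, and every $\pi^{(l)}$ is measurable, then $\pi^{(l)}\to0$ with probability one.*

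Let $\mathbf U$ be the statement that $\mathbf U_d$ holds for all $d$. This is Theorem 2 of [1] for standard spaces. Some restriction on the space is unavoidable, since the initial segments of $\omega_1$ with the countable–cocountable measure give a counterexample in ZFC.

For countable classes no question of measurability arises, and we use the theorems of [1] for such classes freely. We write $\mathfrak c=2^{\aleph_0}$. Independence assertions presuppose that ZFC is consistent.

§ 3. **Some additional definitions.** A set of samples is *thick* if it meets every measurable set of positive probability. A measurable thick set has probability one. Every set $G$ has an *envelope*: a measurable set containing $G$, each of whose subsets of positive measure meets $G$.

Suppose that $S$ has finite dimension or that $X$ is standard. Then $S$ has a countable subclass $S_0$ that is dense for the distance $\mu(A\triangle B)$; for the first case see [12]. Let $\pi_0^{(l)}$ be the maximal deviation over $S_0$.

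For each $A\in S$ choose $A_n\in S_0$ with $\sum_n\mu(A\triangle A_n)<\infty$. Let $\tilde A$ be the pointwise limit of the $A_n$ along a fixed nonprincipal ultrafilter, and put

$$N_A=A\triangle\tilde A,\qquad \mathcal N=\{N_A:A\in S\}.$$

The set $N_A$ is null, because it lies in $\limsup_n(A\triangle A_n)$. On any given sample $\tilde A$ agrees with $A_n$ for infinitely many $n$. Hence, for every sample,

$$|\nu^l(\tilde A)-\mu(A)|\le\pi_0^{(l)},\qquad \Delta^{\mathcal N}\le(\Delta^S)^2, \tag{1}$$

$$\pi_0^{(l)}\le\pi^{(l)}\le\pi_0^{(l)}+\sup_{A\in S}\nu^l(N_A). \tag{2}$$

With these choices fixed, we call a class of dimension at most $d$ *regular* if, for every $l$, the samples having at most $2d$ terms in each $N_A$ form a thick set.

Example 1. Let $S$ consist of the intervals $[0,a)$ in $[0,1]$, with Lebesgue measure. Each $N_A$ has at most one point, so the class is regular.

Example 2. For the class of Durst and Dudley take $S_0=\{\varnothing\}$. Then $N_A=A$, and the class is not regular.

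A *null mapping* $f$ assigns a null set to each finite subset of $X$. The terms $u_1,\dots,u_j$ are *free* for $f$ if $u_i\notin f(\{u_s:s\ne i\})$ for every $i$.

Let $\mathcal K$ be a class of null sets. For each finite set $T$ contained in a member of $\mathcal K$, choose one such member $W(T)$. Let $f_{\mathcal K}(T)$ be the union of the sets $W(T')$, $T'\subseteq T$, that are defined. Then:

(F) *Terms that are free for $f_{\mathcal K}$ and lie in one member of $\mathcal K$ are shattered by $\mathcal K$.*

Indeed, that member picks out all the terms. A proper part $T'$ of them is picked out by $W(T')$, which misses the others by freeness.

A *Sierpiński set* is an uncountable subset of $[0,1]$ that meets every Lebesgue null set in a countable set.

Besides the law of large numbers for $U$-statistics and Kingman's subadditive ergodic theorem, we use three published results.

(K) *Kuratowski* [13]. A set $\Omega$ has cardinality at least $\aleph_{d+1}$ if and only if the following holds. For every map $F$ from the $d$-element subsets of $\Omega$ to countable subsets of $\Omega$, there is a $(d+1)$-element set $V$ with $v\notin F(V\setminus\{v\})$ for all $v\in V$.

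(AN) *Adams and Nobel* [14]. Let $S$ have finite dimension and let $\varepsilon>0$. There is a finite measurable partition of $X$ such that, for each $A\in S$, the cells meeting both $A$ and its complement in positive measure have total measure at most $\varepsilon$.

(M) *Matoušek* [11], in dual form. Let $m^{\mathcal K}(r)=o(r^k)$ and $p\ge k$. There is an integer $t$ with the following property. If every point of a finite set lies in some member of $\mathcal K$, and among any $p$ of its points some $k$ lie in one member, then $t$ members cover the set.

§ 4. **A necessary condition on the continuum.** The example of Durst and Dudley has an analogue in every dimension.

Theorem 1. *If $\mathfrak c\le\aleph_d$, there is a class of countable subsets of $[0,1]$, of dimension at most $d$, for which under Lebesgue measure $\pi^{(l)}=1$ for every $l$ and every sample. Thus $\mathbf U_d$ implies $\mathfrak c>\aleph_d$, and $\mathbf U$ implies $\mathfrak c>\aleph_\omega$.*

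By (K) there is a countable-valued map $F$ on the $d$-element subsets of $[0,1]$ such that each $(d+1)$-element set $V$ has a point $v\in F(V\setminus\{v\})$. Let $S$ consist of the countable sets $A$ such that $F(D)\subseteq A$ for all $d$-element sets $D\subseteq A$. No member of $S$ meets $V$ in exactly $V\setminus\{v\}$, so the dimension is at most $d$.

Starting from any sample and adjoining the values of $F$ countably many times, we obtain a member of $S$. It has frequency one and probability zero. The last assertion uses König's theorem, by which $\mathfrak c\ne\aleph_\omega$. The theorem is proved.

§ 5. **An alternative for classes of finite dimension.** The next theorem is proved in ZFC. It shows that there is no intermediate behaviour, such as convergence at an anomalous rate.

Theorem 2. *Let $S$ have dimension at most $d$, on an arbitrary probability space.*

(a) *If $S$ is regular and the $\pi^{(l)}$ are measurable, then with probability one*

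$$\pi_0^{(l)}\le\pi^{(l)}\le\pi_0^{(l)}+2d/l\quad\text{for all } l, \tag{3}$$

*and consequently $\pi^{(l)}\to0$.*

(b) *If $S$ is not regular and the $\pi^{(l)}$ are measurable, there is $\delta>0$ such that $\liminf\pi^{(l)}\ge\delta$ with probability one.*

(c) *If $S$ is not regular, there are a set $C$ of positive measure and an integer $t$ such that, for every $l$, almost every sample in $C^l$ lies in a union of $t$ members of $\mathcal N$.*

Part (a) follows from (2), since for each $l$ the event in (3) is measurable and thick. For the other parts we need two lemmas. Put $k=2d+1$, and call a set of positions *covered* if its terms lie in one member of $\mathcal N$.

Lemma 1. *If $S$ is not regular, there are $\beta>0$ and measurable sets $E_n\subseteq X^n$ with $P(E_n)\to1$ such that every sample in $E_n$ has a covered set of at least $\beta n$ positions.*

Proof. For some $p$ there is a set $E\subseteq X^p$ of positive probability, each sample of which has $k$ covered positions. We may take $E$ symmetric. Let $E_n$ consist of the samples for which at least a proportion $P(E)/2$ of the $p$-element sets of positions give samples in $E$. By the law of large numbers for $U$-statistics, $P(E_n)\to1$. Double counting shows that, in a sample from $E_n$, the proportion of covered sets among the $k$-element sets of positions is at least $\alpha=P(E)\big/\big(2\binom pk\big)$.

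Choose $r$ with $\frac\alpha2\binom rk>(r+1)^{2d}$, and put $\beta=1/(4r)$. Replace $E_n$ by the empty set for $n<2r$. Suppose that some sample in $E_n$ has fewer than $\beta n$ terms in each member of $\mathcal N$. For each covered $k$-element set $I$ fix a member $N(I)$ covering it.

Choose at random an $r$-element set $J$ of positions, and then a $k$-element subset $I\subseteq J$. With probability at least $\alpha$ the set $I$ is covered. Given such an $I$, each other position of $J$ has its term in $N(I)$ with probability at most $\beta n/(n-k)\le2\beta$. Hence with probability at least $\alpha/2$ a member of $\mathcal N$ picks out exactly $I$ from $J$. Some $J$ therefore has index at least $\frac\alpha2\binom rk$. This contradicts the bound $m^{\mathcal N}(r)\le(r+1)^{2d}$ given by (1). ∎

Lemma 2. *Let $H_j\subseteq X^j$ $(j\ge1)$ and $E_n\subseteq X^n$ be measurable, with $P(E_n)\to1$, and let $\gamma>0$. Suppose that each sample in $E_n$ has a set of at least $\gamma n$ positions such that, for every $j$, the terms at any $j$ distinct positions of this set, in any order, form a point of $H_j$. Then there is a set $C$ of positive measure with $P(C^j\setminus H_j)=0$ for all $j$.*

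Proof. Choose a countable algebra $\mathcal A$ of measurable sets such that each $H_j$ is, up to a null set, in the $j$-th power of the $\sigma$-algebra generated by $\mathcal A$. Below, $R$ ranges over finite unions of rectangles with sides in $\mathcal A$.

Almost every infinite sequence has its initial segment in $E_n$ for infinitely many $n$. Fix such a sequence that also obeys the law of large numbers for all sets in $\mathcal A$, and the law for $U$-statistics for all the sets $R\cap H_j$.

For these $n$, let $\lambda_n$ give mass $1/n$ to the term at each of the distinguished positions. Along a subsequence, $\lambda_n$ converges on $\mathcal A$ to an additive function $\lambda\le\mu$ with $\lambda(X)\ge\gamma$. Being dominated by $\mu$, it extends to a measure with a density $g\le1$. Tuples with a repeated position have total mass $O(1/n)$, so

$$\lambda^j(R)=\lim\lambda_n^j(R)\le P(R\cap H_j).$$

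Approximating $X^j\setminus H_j$ by sets $R$ gives $\lambda^j(X^j\setminus H_j)=0$. Take $C=\{g>0\}$. ∎

We now prove (b). Let $G_j$ consist of the $j$-tuples lying in a single set of the form $A\setminus\tilde A$ or $\tilde A\setminus A$, and let $H_j$ be its envelope. Lemmas 1 and 2, with $\gamma=\beta/2$, give a set $C$ of positive measure such that every subset of $C^j$ of positive measure meets $G_j$.

Let $E\subseteq X^l$ have positive probability. Passing to a subset, we may assume that the terms lying in $C$ occupy a fixed set of $j$ positions. By Fubini's theorem we can choose these terms so that they form a point of $G_j$ and the corresponding section of $E$ has positive measure. Let $A$ witness membership in $G_j$ (if $j=0$, take any $A$). Choose the remaining terms in that section and outside the null set $N_A$. For the resulting sample, (1) gives

$$\nu^l(C)=|\nu^l(A)-\nu^l(\tilde A)|\le\pi^{(l)}+\pi_0^{(l)}\le2\pi^{(l)}.$$

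The measurable event $\nu^l(C)\le2\pi^{(l)}$ is thus thick, and so has probability one. This proves (b) with $\delta=\mu(C)/2$.

To prove (c), take $\beta$ and $E_n$ from Lemma 1 and choose $p\ge k$ with $2d/p<\beta/2$. Let $B\subseteq X^p$ consist of the samples with no $k$ covered positions, and let $\hat B$ be a symmetric envelope of $B$. Call a $p$-element set of positions a *block* if its terms form a point of $\hat B$.

We claim that, for almost every sample in $E_n$, every system of disjoint blocks leaves at least $\beta n/2$ positions unused. Otherwise one fixed system, leaving fewer positions unused, consists of blocks on a subset of $E_n$ of positive probability. Applying Fubini's theorem to one block after another, we find a sample in this subset for which all these blocks give points of $B$. Each $N_A$ then contains fewer than $\beta n/2+2dn/p<\beta n$ terms, contrary to the choice of $E_n$.

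Take a maximal system of disjoint blocks. The unused positions contain no block. Lemma 2 therefore applies with $H_p=X^p\setminus\hat B$ and $H_j=X^j$ for $j\ne p$. It gives a set $C$ of positive measure for which $C^p\cap B$ is null.

The points of $C$ lying in no member of $\mathcal N$ form a null set, since the $p$-th power of this set lies in $C^p\cap B$. Hence almost every sample from $C$ satisfies the hypothesis of (M), and (c) follows. The theorem is proved.

Part (c) shows that every failure of $\mathbf U$ can be brought to the extreme form seen in Theorem 1.

Corollary 1. *The following are equivalent:*

(i) $\mathbf U$;

(ii) *every class of finite dimension on a standard space is regular;*

(iii) *there is no class of Lebesgue null subsets of $[0,1]$, of finite dimension, with $\pi^{(l)}=1$ almost surely for every $l$.*

By (a), (ii) implies (i), and clearly (i) implies (iii). Suppose that (ii) fails, and take $C$ and $t$ from (c), with $C$ Borel. Almost every point of $C$ lies in a null set, so $C$ has no atoms. With the normalized measure it is therefore isomorphic to $[0,1]$. The unions of $t$ sets $N_A\cap C$ have growth function at most $(r+1)^{2dt}$, and they violate (iii).

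§ 6. **A sufficient condition for uniform convergence.** The main result shows that the bound in Theorem 1 cannot be improved in any dimension.

Theorem 3. *Suppose that there is a Sierpiński set of cardinality $\aleph_{d+1}$. Then every class of dimension at most $d$ on a standard space is regular. In particular, $\mathbf U_d$ holds, together with the estimate (3).*

Kuratowski's theorem supplies only $d+1$ free points. We need long samples in which every fixed fraction of the terms contains $d+1$ free ones. These are obtained by applying that theorem repeatedly to whole samples in place of points.

Lemma 3. *Suppose that there is a Sierpiński set of cardinality $\aleph_{d+1}$. Let $X$ be standard, let $f$ be a null mapping, and let $l=(d+1)^h$. Then the following samples form a thick subset of $X^l$: those in which any $d^h+1$ terms include $d+1$ terms that are free for $f$.*

Proof. Call such samples *good*, and let $E\subseteq X^l$ have positive probability. We make two reductions.

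First, $\mu$ is the image of Lebesgue measure on the circle $\mathbb R/\mathbb Z$ under a Borel map $\varphi$. Replacing $E$ by its preimage and $f(T)$ by $\varphi^{-1}f(\varphi T)$, we may assume that $X$ is the circle.

Second, let $Q$ be the group of rational points of the circle. Replace $f(T)$ by the null set $Q+\bigcup f(T')$, the union being over all finite $T'\subseteq T+Q$. If a sample is good for the new mapping, all its translates by elements of $Q^l$ are good for the old one. Since $E+Q^l$ has measure one, it is enough to find a good sample outside a given null set.

Let $Z$ be the Sierpiński set. We prove the following stronger assertion by induction on $h$:

*Given at most $\aleph_d$ null subsets of $X^l$, there is a good sample in $Z^l$ lying outside all of them.*

For $h=0$ every sample is good, and the given sets contain at most $\aleph_d$ points of $Z$.

Assume the assertion for $h$. Let $\mathcal E$ be a family of at most $\aleph_d$ null subsets of $(X^l)^{d+1}$, which we may take to be Borel. By recursion on $\xi<\omega_{d+1}$ choose good samples $b_\xi\in Z^l$ satisfying two conditions.

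1. Different $b_\xi$ have no terms in common.
2. For each member of $\mathcal E$ and all $\xi_0<\dots<\xi_j$ with $j\le d$, the section of that member at $(b_{\xi_0},\dots,b_{\xi_j})$ is null. For $j=d$ this means that $(b_{\xi_0},\dots,b_{\xi_d})$ does not belong to it.

At each stage there are at most $\aleph_d$ requirements, and by Fubini's theorem each excludes only a null set of samples. The induction hypothesis therefore provides $b_\xi$.

For a $d$-element set $D\subseteq\omega_{d+1}$, let $F(D)$ be the set of those $\xi$ for which a term of $b_\xi$ lies in $f(T)$ for some set $T$ of terms of the samples $b_\eta$, $\eta\in D$. There are finitely many such $T$, and each $f(T)$ meets $Z$ in a countable set. By condition 1, $F(D)$ is countable.

By (K) there are $\xi_0<\dots<\xi_d$, none of which lies in the value of $F$ at the others. Join $b_{\xi_0},\dots,b_{\xi_d}$ into one sample. By condition 2 it lies outside all members of $\mathcal E$.

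Mark any $d^{h+1}+1$ of its terms. If each of the $d+1$ pieces has a marked term, take one from each; these terms are free by the choice of the $\xi_i$. Otherwise the marked terms lie in at most $d$ pieces. One piece then contains at least $d^h+1$ of them, and that piece is good. In both cases there are $d+1$ free marked terms, so the joined sample is good. ∎

We turn to the proof of Theorem 3. Suppose that $S$ is not regular. Take $\beta$ and $E_n$ from Lemma 1, put $\varepsilon=\beta/7$, and take the partition given by (AN).

For $A\in S$, let $I_A$ be the union of the cells of positive measure that lie in $A$ up to a null set. Let $O_A$ be the corresponding union for the complement of $A$. Then $\mu(I_A\cup O_A)\ge1-\varepsilon$, and the set

$$K_A=(I_A\setminus A)\cup(O_A\cap A)$$

is null. Only finitely many pairs $(I_A,O_A)$ occur. For a fixed pair $(I,O)$ we have $K_A=(A\triangle I)\cap(I\cup O)$, so the corresponding sets $K_A$ form a class of dimension at most $d$.

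Let $f$ be the union of the mappings $f_{\mathcal K}$ of these finitely many classes. By (F), no $K_A$ contains $d+1$ terms that are free for $f$.

Take $l=(d+1)^h$ with $h$ large. With positive probability a sample lies in $E_l$ and gives every union of cells a frequency within $\varepsilon$ of its measure. By Lemma 3 one such sample is good. For this sample

$$\nu^l(K_A)\le\Big(\frac d{d+1}\Big)^h\le\varepsilon\qquad\text{for all }A\in S.$$

Given $A$, choose $A'\in S_0$ that agrees with $\tilde A$ on the sample and satisfies $\mu(A\triangle A')\le\varepsilon$. Let $Y$ be the complement of $(I_A\cap I_{A'})\cup(O_A\cap O_{A'})$. It is a union of cells. Since $I_A\cap O_{A'}$ and $O_A\cap I_{A'}$ lie in $A\triangle A'$ up to null sets, $\mu(Y)\le3\varepsilon$. Moreover $A\triangle A'\subseteq Y\cup K_A\cup K_{A'}$. Hence

$$\nu^l(N_A)=\nu^l(A\triangle A')\le4\varepsilon+2\varepsilon<\beta$$

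for every $A\in S$. This contradicts membership of the sample in $E_l$. The theorem is proved.

Corollary 2. *If there is a Sierpiński set of cardinality $\mathfrak c$, then*

$$\mathbf U_d\iff\mathfrak c>\aleph_d,\qquad\qquad \mathbf U\iff\mathfrak c>\aleph_\omega.$$

*Each $\mathbf U_d$, and $\mathbf U$ itself, is independent of ZFC. Moreover, ZFC does not prove that $\mathbf U_d$ implies $\mathbf U_{d+1}$.*

The equivalences follow from Theorems 1 and 3. Adding $\kappa$ random reals to a model of the generalized continuum hypothesis, with $\kappa$ regular and uncountable, gives $\mathfrak c=\kappa$ and a Sierpiński set of cardinality $\kappa$ [15, § 552]. It remains to take $\kappa=\aleph_1$, $\aleph_{d+1}$ and $\aleph_{\omega+1}$.

Sierpiński sets of all cardinalities $\aleph_n$, $n\ge1$, also exist if Lebesgue measure extends to a countably additive measure on all subsets of the interval [15, § 544]. That hypothesis therefore implies $\mathbf U$.

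There is a consequence for learning algorithms. Under the hypothesis of Theorem 3, let $S$ be a class of dimension at most $d$ on a standard space, and let $A^*\in S$. Suppose that a rule assigns to each sample a set $A\in S$ agreeing with $A^*$ on it, and that its error $\mu(A\triangle A^*)$ is a measurable function of the sample.

The class $\{A\triangle A^*:A\in S\}$ has dimension at most $d$, and so is regular. By (2), the error is at most $\pi_0^{(l)}+2d/l$ on a thick set, hence almost surely; here $\pi_0^{(l)}$ refers to this new class. The rule is therefore probably approximately correct, with a sample size independent of $\mu$ and $A^*$.

Pestov [3] asked whether a class of finite dimension that is not consistently learnable can be constructed without additional axioms. His definition of a learning rule requires the error to be measurable, and with that requirement the answer is negative. In particular, no ZFC construction such as that of [7] can also secure a measurable error.

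§ 7. **Sufficient conditions independent of the axioms.** A *ladder* of length $n$ in $S$ consists of points $y_1,\dots,y_n$ and sets $A_1,\dots,A_n\in S$ such that $y_j\in A_i$ exactly when $j\le i$. Ladders have bounded length precisely in the classes of finite Littlestone dimension.

Theorem 4. *If the ladders in $S$ have bounded length, then $S$ has finite dimension and is regular, on any probability space and without additional axioms. Thus (3) holds whenever the $\pi^{(l)}$ are measurable.*

A shattered sample carries a ladder of the same length, so the dimension is finite. Suppose that $S$ is not regular, and take $E_l$ from Lemma 1 with $l$ large. By Fubini's theorem we can choose a sample in $E_l$, one term at a time, with $x_j\notin f_{\mathcal N}(\{x_1,\dots,x_{j-1}\})$ for every $j$.

Some $n\ge\beta l$ of its terms, say $y_1,\dots,y_n$ in their original order, lie in one member of $\mathcal N$. The set $W(\{y_1,\dots,y_i\})=A_i\triangle\tilde A_i$ contains $y_j$ exactly when $j\le i$.

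Colour each pair $i<j$ by the truth values of $y_i\in A_j$ and $y_j\in A_i$. By Ramsey's theorem there is a set of indices of one colour whose size tends to infinity with $l$. On this set the corresponding truth values for the sets $\tilde A_i$ are constant as well. Since $y_i\in A_j\triangle\tilde A_j$ and $y_j\notin A_i\triangle\tilde A_i$ for $i<j$, the two values differ for one of the families $(A_i)$, $(\tilde A_i)$.

Reverse the order of the indices if necessary. Then take the points in odd places and the sets of that family in even places. They form a ladder. Each $\tilde A_i$ agrees on the sample with a member of $S$, so $S$ has arbitrarily long ladders, a contradiction. The theorem is proved.

No weaker condition given by forbidding finite configurations is provably sufficient. Indeed, every finite configuration of points and sets in the class of Durst and Dudley occurs in any class with arbitrarily long ladders.

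§ 8. **Necessary and sufficient conditions in terms of entropy.** Let $L_l$ be the least measurable majorant of $\ln\Delta^S(x_1,\dots,x_l)$, and put $M^S(l)=\mathbb E L_l$. When the index is measurable, this is the entropy considered in [1].

Theorem 5. *Suppose that there are Sierpiński sets of all cardinalities $\aleph_n$, $n\ge1$. Let $S$ be any class of measurable sets on a standard space for which the $\pi^{(l)}$ are measurable. Then $\pi^{(l)}\to0$ with probability one if and only if $M^S(l)/l\to0$.*

To prove sufficiency, apply Lemma 3 with $d=l-1$, $h=1$ and $f=f_{\mathcal N}$. The samples whose $l$ terms are free form a thick set. Any subsample of such a sample is also free. If $j$ of its terms lie in one $N_A$, then (F) and (1) give $2^j\le\Delta^{\mathcal N}\le(\Delta^S)^2$. By (2),

$$\pi^{(l)}\le\pi_0^{(l)}+\frac{2L_l}{l\ln2}$$

on a thick set, and therefore almost surely. The entropy of the countable class $S_0$ is at most $M^S(l)$, so $\mathbb E\pi_0^{(l)}\to0$. Hence $\mathbb E\pi^{(l)}\to0$. The process $l\pi^{(l)}$ is subadditive, and Kingman's theorem gives convergence with probability one.

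Necessity needs no additional axiom (compare [6]); we include the argument. For a set $J$ of positions put

$$D(J)=\sup_{A\in S}\Big|\sum_{i\in J}(1_A(x_i)-\mu(A))\Big|.$$

This is $|J|\pi^{(|J|)}$ evaluated on a subsample, so it is measurable. Let $\bar D$ be its average over all $2^l$ sets $J$. If $\pi^{(l)}\to0$, then $\mathbb E\bar D=o(l)$.

Fix a sample, and let $u$ be the length of its longest shattered subsample. For independent symmetric signs $\sigma_i$,

$$2\bar D\ge\mathbb E_\sigma\sup_{A\in S}\sum_{i=1}^l\sigma_i(1_A(x_i)-\mu(A))\ge\frac u2-\sqrt l.$$

For the second inequality, remove the terms outside the shattered subsample by Jensen's inequality. Then choose $A$ to pick out the terms with positive sign.

Thus $u\le v$, where $v=\min(l,\,4\bar D+2\sqrt l)$ is measurable and $\mathbb Ev=o(l)$. Sauer's inequality gives $L_l\le v\ln(el/v)$ almost surely. The right side is concave in $v$, so $M^S(l)=o(l)$. The theorem is proved.

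By Theorem 1, the equivalence in Theorem 5 fails whenever $\mathfrak c<\aleph_\omega$. The criterion as stated in [1] assumes in addition that the index is measurable. On standard spaces that form is true under the hypothesis of Theorem 5. It is false under the continuum hypothesis, since the class of Example 2 has index $l+1$ almost surely. It too is therefore independent of ZFC. We do not know whether this more restricted form also forces $\mathfrak c>\aleph_\omega$.

**References**

[1] V. N. Vapnik, A. Ya. Chervonenkis, *Dokl. Akad. Nauk SSSR* **181** (1968), 781–783; full proofs in *Theory Probab. Appl.* **16** (1971), 264–280.

[2] M. Durst, R. M. Dudley, Empirical processes, Vapnik–Chervonenkis classes and Poisson processes, *Probab. Math. Statist.* **1** (1980), 109–115.

[3] V. Pestov, PAC learnability versus VC dimension: a footnote to a basic result of statistical learning, arXiv:1104.2097.

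[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* **36** (1989), 929–965.

[5] L. S. Krapp, L. Wirth, Measurability in the fundamental theorem of statistical learning, arXiv:2410.10243.

[6] M. Talagrand, The Glivenko–Cantelli problem, *Ann. Probab.* **15** (1987), 837–870.

[7] M. J. de Arruda Campos, G. Fernandes, V. de Oliveira Rodrigues, A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC, arXiv:2608.30246.

[8] H. Friedman, *Illinois J. Math.* **24** (1980), 390–395; C. Freiling, *J. Symbolic Logic* **51** (1986), 190–200; J. Shipman, *Trans. Amer. Math. Soc.* **321** (1990), 465–481.

[9] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff, Learnability can be undecidable, *Nature Machine Intelligence* **1** (2019), 44–48.

[10] M. Bays, O. Ben-Neria, I. Kaplan, P. Simon, On large externally definable sets in NIP, *J. Inst. Math. Jussieu* **23** (2024).

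[11] J. Matoušek, Bounded VC-dimension implies a fractional Helly theorem, *Discrete Comput. Geom.* **31** (2004), 251–255.

[12] R. M. Dudley, Central limit theorems for empirical measures, *Ann. Probab.* **6** (1978), 899–929.

[13] K. Kuratowski, Sur une caractérisation des alephs, *Fund. Math.* **38** (1951), 14–17; see also P. Erdős, A. Hajnal, A. Máté, R. Rado, *Combinatorial Set Theory*, North-Holland, 1984, §§ 45–46.

[14] T. M. Adams, A. B. Nobel, Uniform approximation of Vapnik–Chervonenkis classes, *Bernoulli* **18** (2012), 1310–1319.

[15] D. H. Fremlin, *Measure Theory*, vol. 5, Torres Fremlin, 2008.
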